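# Permutation-Based SGD: Beating Random Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

On some problems a good ordering of the data makes SGD exponentially faster than random reshuffling, and on others no ordering helps. Can we tell which kind of problem we have, and find the good ordering when it exists? We show that this is intractable, and that the barrier lies at the performance of random permutations.

We first determine what ordering can achieve on any given strongly convex problem with smooth Hessians. For small step sizes, the reachable points fill an explicit convex body, with random reshuffling at its center. We then prove that, already for least squares, it is NP-hard to distinguish problems with exponentially convergent permutations from problems where no permutations reduce the error of random reshuffling by even 1%. For smooth problems with condition number 4, the same holds for a gap between $e^{-\Omega(K)}$ and the random reshuffling rate $1/(nK^2)$. With a gradient oracle, this second barrier is unconditional. Finally, the least squares barrier survives any constant number of repetitions of each example per pass, while $O(\log n)$ repetitions let a polynomial-time algorithm match the optimal permutations on quadratics.

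## 1 Introduction

Consider minimizing an average of $n$ functions on $\mathbb R^d$,
$$F(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Permutation-based SGD runs for $K$ epochs. In epoch $k$ it picks a permutation $\sigma^k$ of $[n]$ and applies
$$x\leftarrow x-\alpha\nabla f_{\sigma^k_t}(x),\qquad t=1,\dots,n.$$
Random Reshuffle (RR) draws the permutations independently and uniformly.

Rajput, Lee and Papailiopoulos (2022) asked whether random permutations are optimal, and found that the answer depends on the functions. In one dimension some permutations converge exponentially fast. On certain higher-dimensional quadratics, all permutations have squared error of order at least $1/K^2$. Their FlipFlop technique, which reverses the order in every other epoch, suggested that better permutations might be cheap to compute once the structure of a problem is understood.

Later work gave orderings with optimal worst-case rates in fixed dimension (Lu et al., 2022; Cha et al., 2023). A worst-case guarantee, however, says nothing about the exponential speedup available on a particular problem. Two questions remain. *What do the best permutations achieve on a given problem? How much of their advantage over random can an efficient algorithm recover?*

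| Problem class | Promised to be attainable | Cannot be beaten efficiently | Condition |
|---|---|---|---|
| Least squares (Thm. 2) | $e^{-K/\mathrm{poly}(n)}$ | $(1-\epsilon)\times$ error of RR | P ≠ NP |
| Smooth, $\kappa=4$ (Thm. 3) | $e^{-\Omega(K)}$ | $\Omega(1/(nK^2))$ | P ≠ NP |
| Smooth, $\kappa=4$ (Thm. 4) | $e^{-\Omega(K)}$ | $\Omega(1/(nK^2))$ | $e^{o(n)}$ oracle queries |

*Table 1: Squared error after $K$ epochs. The barriers hold even when the algorithm is told the minimizer and is promised that exponentially convergent permutations exist.*

**Our Contributions:** Theorem 1 answers the first question for small constant step sizes. Each problem has a convex body $\mathcal R$, determined by the component gradients and Hessians at the minimizer $x^*$, and reordering moves the final iterate over the set $x^*+\alpha\mathcal R$. The limiting error of the best permutations is $\alpha\operatorname{dist}(0,\mathcal R)+O(\alpha^2)$. Convergence is exponential when $0$ is interior to $\mathcal R$.

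Our main results, summarized in Table 1, answer the second question. An efficient algorithm cannot in general recover any fixed fraction of the advantage on least squares. On well-conditioned smooth problems, it cannot improve on the rate of RR.

Theorem 5 shows how much extra freedom removes the barrier for quadratics: it suffices to visit each example $O(\log n)$ times in a row, keeping the total number of steps fixed.

**Notation:** Norms are Euclidean and $\mathbb B$ is the closed unit ball. The support function of a set $\mathcal X$ is $h_{\mathcal X}(\theta)=\sup_{x\in\mathcal X}\langle\theta,x\rangle$. We write $i\prec j$ when $i$ precedes $j$ in the permutation under discussion.

## 2 Related Work

For smooth strongly convex problems and enough epochs, RR has squared error $\widetilde\Theta(1/(nK^2))$ (Nagaraj et al., 2019; Rajput et al., 2020; Mishchenko et al., 2020). Faster rates hold for quadratics and Lipschitz Hessians; see Li (2026) and the survey of Emmanouilidis (2027).

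GraB (Lu et al., 2022) balances gradients to obtain $\widetilde O(1/(n^2K^2))$, up to a dimension-dependent factor. Cha et al. (2023) proved a matching lower bound in fixed dimension. Mohtashami et al. (2022) bound the error of a given order through its partial gradient sums. These works do not compare an algorithm with the best order for the same problem.

The closest hardness result we know is Proposition 13 of *Regret-Me-Not* (2026). It shows that deciding whether some order of single gradient steps on commuting quadratics reaches a given loss is NP-complete. That is an exact threshold problem. We prove a gap between convergence rates, allow any number of epochs and a tuned step size, and locate the barrier at RR.

Our starting point is the second-order expansion of an epoch. It appears, with the resulting bias of RR, in Gürbüzbalaban et al. (2021) and Smith et al. (2021). Nguyen et al. (2026) use it to study reversal, and Rukhovich et al. (2025) use its commutator terms to order training domains. Our exponential convergence proof follows the plan of Rajput et al. (2022): construct an exact trajectory backwards, then couple to it. Related arguments show that self-affine sets have interior (Hare and Sidorov, 2015).

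Guruswami et al. (2008) showed, under the Unique Games Conjecture, that a random ordering is hard to beat for Maximum Acyclic Subgraph. We use the unconditional variant of Bhangale and Khot (2022) and the algorithm of Charikar et al. (2007). Theorem 3 is in the spirit of the hardness of discrepancy (Charikar et al., 2011). Theorem 4 uses a hidden-set argument of the kind found in Feige et al. (2011).

## 3 Preliminaries

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** Each $\nabla^2f_i$ is $L_H$-Lipschitz.

Let $x_0$ be the initialization and $x_K$ the iterate after $K$ epochs. Define
$$g_i=\nabla f_i(x^*),\quad A_i=\nabla^2f_i(x^*),\quad H=\sum_iA_i,\quad G=\max_i\|g_i\|,\quad D=\max\{1,\|x_0-x^*\|\}.$$
Note that $\sum_ig_i=0$.

Under Assumption 2, the symbols $C$ and $O(\cdot)$ hide factors bounded by a fixed polynomial in $n+d+L+L_H+G+D+1/\mu$. A step size is *small* if $\alpha\le1/C$. This polynomial dependence is needed for our reductions.

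For a given problem and initialization, let
$$\mathrm{OPT}_K=\inf_{\alpha>0}\min_{\sigma^1,\dots,\sigma^K}\|x_K-x^*\|^2,\qquad \mathrm{RR}_K=\inf_{\alpha>0}\mathbb E_{\mathrm{RR}}\|x_K-x^*\|^2.$$
An *$m$-fold order* splits the $nK$ steps into windows of length $mn$, each containing every index exactly $m$ times. Minimizing over these orders gives $\mathrm{OPT}^{(m)}_K\le\mathrm{OPT}_K$, with equality for $m=1$.

For a skew-symmetric matrix $W$, put
$$\operatorname{adv}(W)=\max_\sigma\frac12\sum_{i\prec j}W_{ij}.$$
If a digraph has arc weights $w_{ij}$ summing to 1 and $W_{ij}=w_{ij}-w_{ji}$, its heaviest acyclic subgraph has weight $\frac12+\operatorname{adv}(W)$. We use three published results.

**Fact 1** (Bhangale and Khot, 2022; the gap behind their factor $2/3$). For every $\delta>0$, it is NP-hard to distinguish such digraphs with $\operatorname{adv}(W)\ge\frac14-\delta$ from those with $\operatorname{adv}(W)\le\delta$.

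**Fact 2** (Charikar et al., 2007). Given an $n\times n$ skew-symmetric $W$, a randomized polynomial-time algorithm finds, with high probability, a permutation of value $\Omega(\operatorname{adv}(W)/\log n)$. The implied constant is absolute.

**Fact 3** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given $k$ and a graph with $\nu$ vertices and maximum degree at most $\Delta$, distinguish a minimum vertex cover of size at most $k$ from one of size at least $k+\gamma\nu$.

## 4 Optimal Permutations in Any Dimension

Define
$$q_\sigma=\frac12\sum_{i\prec j}(A_jg_i-A_ig_j),\qquad \mathcal Q=\operatorname{conv}\{q_\sigma\},\qquad b=-\frac12H^{-1}\sum_iA_ig_i,$$
and
$$\mathcal Z=\Big\{\int_0^\infty e^{-tH}q(t)\,dt:\ q(t)\in\mathcal Q\Big\},\qquad \mathcal R=b+\mathcal Z.$$
Equivalently, $\mathcal Z$ is the compact convex set with $h_{\mathcal Z}(\theta)=\int_0^\infty h_{\mathcal Q}(e^{-tH}\theta)\,dt$. Reversing $\sigma$ negates $q_\sigma$, so $\mathcal R$ is symmetric about $b$.

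**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\alpha$ be small, and put $\varepsilon_K=2De^{-\alpha n\mu K/2}$. For every $K$:*

*(a) All permutation sequences satisfy $\operatorname{dist}(x_K-x^*,\alpha\mathcal R)\le C\alpha^2+\varepsilon_K$.*

*(b) For each $p\in\mathcal R$, some sequence satisfies $\|x_K-x^*-\alpha p\|\le C\alpha^2+\varepsilon_K$.*

*(c) If $p+C\sqrt\alpha\,\mathbb B\subseteq\mathcal R$, some sequence satisfies $\|x_K-x^*-\alpha p\|\le\varepsilon_K$.*

*(d) RR satisfies $(\mathbb E\|x_K-x^*-\alpha b\|^2)^{1/2}\le C\alpha^{3/2}+\varepsilon_K$.*

Write $\rho=\operatorname{dist}(0,\mathcal R)$. As $K\to\infty$, the best permutations have error $\alpha\rho+O(\alpha^2)$, while RR has error $\alpha\|b\|+O(\alpha^{3/2})$. So **random is optimal to first order in $\alpha$ exactly when $b$ is orthogonal to $\mathcal Z$**. If $0$ is interior to $\mathcal R$, every sufficiently small step size admits exponential convergence to $x^*$. If $0$ is on the boundary, the theorem gives only the bound $O(\alpha^2)$.

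For example, Rajput et al. (2022) use $f_1=\frac12x^2-x+y$ and $f_2=\frac12y^2-y+x$ for their lower bound. Here $\mathcal R$ is the segment from $(1,0)$ to $(0,1)$, whose center is its closest point to the origin.

For positive examples, place a set $S$ of indices first, and average with the order obtained by reversing both blocks. This gives $\frac12H\sum_{i\in S}g_i\in\mathcal Q$. Taking $q(t)$ constant, we obtain
$$H^{-1}\mathcal Q\subseteq\mathcal Z,\qquad \frac12\sum_it_ig_i\in\mathcal Z\quad\text{for all }t\in[0,1]^n.\tag{1}$$
Thus $0\in\mathcal R$ in one dimension, with $t_i=A_i/H$. The same holds in every dimension for least squares with features $a_i$ and $H=I$, with $t_i=\|a_i\|^2$. In both cases $0$ is interior if the gradients with $0<t_i<1$ span the space.

**Proof sketch.** In the variable $u=(x-x^*)/\alpha-b$, an epoch is nearly an Euler step for the control system $\dot u=-Hu+q$, whose reachable set is $\mathcal Z$. Any control can be rounded to a sequence of permutations. For exact convergence, we discount the controls of earlier epochs slightly. The unused part of those controls absorbs the rounding errors of later epochs.

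## 5 Lower Bounds for Finding Good Permutations

The definition of $\mathcal Q$ gives
$$h_{\mathcal Q}(\theta)=\operatorname{adv}(W^\theta),\qquad W^\theta_{ij}=\langle\theta,A_jg_i-A_ig_j\rangle.\tag{2}$$
Improving on RR in a given direction is therefore an instance of improving on a random ordering for Maximum Acyclic Subgraph. Linear regression can encode the hard instances.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and an integer $m\ge1$. There is a constant $C_0=C_0(\epsilon,m)$ such that, given a rational least squares problem with unique minimizer $x^*=0$ and an initialization, it is NP-hard to distinguish:*

*(i) $\mathrm{OPT}_K\le4\exp(-K/n^{C_0})$ for every $K\ge1$;*

*(ii) $\mathrm{OPT}^{(m)}_K\ge\max\{(1-\epsilon)\mathrm{RR}_K,\ 1/(8K^2)\}$ for every positive multiple $K$ of $m$.*

*Moreover, unless P = NP, no polynomial-time algorithm can, on every problem satisfying (i), output a horizon $K$, a step size and an $m$-fold order with squared error at most $(1-\epsilon)\mathrm{RR}_K$.*

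The factor $1-\epsilon$ cannot be raised above 1, since $\mathrm{OPT}_K\le\mathrm{RR}_K$. Here $\mathrm{RR}_K$ is the actual error of tuned RR on the same problem.

**Proof sketch.** We build a dataset in which $b$ lies along one coordinate, and the width of $\mathcal R$ along that coordinate is comparable to $\operatorname{adv}(W)\|b\|$. If the advantage is large, $\mathcal R$ contains a ball around $0$. If it is small, every point of $\mathcal R$ is nearly as far from $0$ as $b$ is.

These least squares problems have a polynomially large condition number. Without Assumption 2, hardness holds for well-conditioned problems and for step size schedules. Call a problem *normalized* if it satisfies Assumption 1 with $L=2$ and $\mu=1/2$, and has $x^*=0$, $G\le1$ and $\|x_0\|=1$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, given an explicit normalized problem, it is NP-hard to distinguish:*

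*(i) one permutation, reused in every epoch with a constant step size, gives $\|x_K\|^2\le e^{-cK}$ for all $K$;*

*(ii) for all $K\ge1$, all permutations and all per-epoch step sizes $\alpha_k\in[0,1/L]$, we have $\|x_K\|^2\ge c/(nK^2)$.*

*Unless P = NP, no polynomial-time algorithm finds a schedule with squared error at most $c/(2nK^2)$ on every problem satisfying (i).*

RR matches this rate up to a constant once $K\gtrsim\log n$. Indeed, Mishchenko et al. (2020, Theorem 2) show that, for $\alpha\le1/(\sqrt2Ln)$,
$$\mathbb E\|x_K\|^2\le(1-\alpha\mu n/2)^K\|x_0\|^2+\alpha^2\kappa nG^2.$$
Apply this for $O(\log n)$ epochs, and then halve the step size in stages of doubling length. There is no conflict with GraB, since our problems have dimension $\Theta(n)$.

For methods that see only values and gradients, no complexity assumption is needed.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every large $n$ divisible by 6, some distribution over normalized problems has the following properties. Every problem in its support satisfies Theorem 3(i). Yet for $K\le e^{cn}$, any randomized method that adaptively picks permutations and per-epoch steps $\alpha_k\le1/L$, using at most $e^{cn}$ queries to $(f_i(x),\nabla f_i(x))$ at arbitrary points, has*
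$$\|x_K\|^2\ge\frac{c}{nK^2}\quad\text{with probability at least }1-e^{-cn}.$$

**Proof sketch.** Half of the components move the iterate along the partial sums of given vectors. They push an extra coordinate away from its optimum whenever this path leaves a convex cone. If some order keeps the path in the cone, $x^*$ is an exact fixed point of an epoch. If all orders stray by $\Omega(\sqrt n)$ on average, the pushes accumulate to the error of RR. The other components supply curvature and penalize large steps. The cone encodes a vertex cover in Theorem 3 and hides a random permutation in Theorem 4.

## 6 Repeating Examples for Optimal Convergence in Quadratics

The simplest $m$-fold orders repeat each index of a permutation $m$ times in a row, as in data echoing (Choi et al., 2019). By Theorem 2, no constant $m$ removes the hardness. A logarithmic $m$ does.

**Theorem 5.** *Let $m=\lceil c_*\log n\rceil$, where $n\ge2$ and $c_*$ is a suitable absolute constant. Given rational quadratics satisfying Assumption 1, a small rational $\alpha$ and a multiple $K$ of $m$, a randomized algorithm finds, with high probability, an $m$-fold order with*
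$$\|x_K-x^*\|\le\alpha\rho+C\alpha^2+\varepsilon_K.$$
*If $C\sqrt\alpha\,\mathbb B\subseteq\mathcal R$, then $\|x_K-x^*\|\le\varepsilon_K$. The running time is polynomial in the input size, $K$ and $1/\alpha$.*

These are the guarantees of the optimal permutations in Theorem 1, with the same step size and number of steps. The algorithm computes $x^*$, so the result concerns the complexity of ordering and does not give a faster solver.

**Proof sketch.** Repetition leaves $b$ unchanged and multiplies $\mathcal Z$ by $m$, which pays for the logarithmic loss in Fact 2. The Frank–Wolfe method then finds polynomially many permutations that suffice. For such a family, the proof of Theorem 1 can be carried out by linear programming.

## 7 Conclusion and Future Work

For small step sizes, one convex body describes the power of permutations on a given problem. Good permutations can be exponentially better than random, but no efficient general method can be relied on to find them, or even to improve on random when they exist. General guarantees for ordering methods therefore need assumptions on the data, or more freedom than one permutation per epoch.

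Several questions remain. Our hard problems have growing dimension, and the complexity in fixed dimension $d\ge2$ is open. Theorem 1 does not cover large steps or decide exponential convergence when $0$ lies on the boundary of $\mathcal R$. We also do not know whether hardness persists on random data, or when step sizes vary within an epoch.

## A Proof of Theorem 1

Translate so that $x^*=0$. Put
$$\lambda=n\mu,\quad M=I-\alpha H,\quad Q=\max_\sigma\|q_\sigma\|,\quad R=1+(Q+1)/\lambda.$$
For small $\alpha$ we have $0\preceq M\preceq(1-\alpha\lambda)I$. Let $T_\sigma$ be the epoch map, and let
$$S_\sigma(u)=\alpha^{-1}T_\sigma(\alpha(b+u))-b$$
be its rescaled version.

### A.1 One epoch

**Lemma 1.** *For small $\alpha$, the map $T_\sigma$ preserves $D\mathbb B$ and is $e^{-\alpha\lambda/2}$-Lipschitz there. The map $S_\sigma$ preserves $R\mathbb B$. Uniformly in $N$ and $u\in R\mathbb B$,*
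$$S_{\sigma^N}\circ\dots\circ S_{\sigma^1}(u)=M^Nu+\alpha\sum_{k=0}^{N-1}M^kq_{\sigma^{N-k}}+O(\alpha).\tag{3}$$

*Proof.* Each gradient step is nonexpansive and moves the origin by at most $\alpha G$. So the inner iterates from $x\in D\mathbb B$ satisfy $\|x^{(t)}\|\le\|x\|+n\alpha G$, and hence $x^{(t)}=x+O(\alpha)$. The chain rule and Assumption 2 give
$$\nabla T_\sigma(x)=I-\alpha n\nabla^2F(x)+O(\alpha^2),\tag{4}$$
which has norm at most $1-\alpha\lambda/2$. Since $\sum_ig_i=0$, we also have $T_\sigma(0)=O(\alpha^2)$. The claims about $T_\sigma$ follow.

Now let $x=\alpha(b+u)$ with $\|u\|\le R$. Then
$$x^{(t)}=x-\alpha\sum_{s\le t}g_{\sigma_s}+O(\alpha^2),\qquad \nabla f_i(x^{(t)})=g_i+A_ix^{(t)}+O(\alpha^2).$$
Summing the steps gives
$$T_\sigma(x)=Mx+\alpha^2\sum_{i\prec j}A_jg_i+O(\alpha^3).$$
Since $\sum_{i\ne j}A_jg_i=-\sum_iA_ig_i=2Hb$, the sum in this display equals $Hb+q_\sigma$. Therefore
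$$S_\sigma(u)=Mu+\alpha q_\sigma+O(\alpha^2).$$
Its norm is at most $(1-\alpha\lambda)R+\alpha(Q+1)\le R$. Iterating, and using $\sum_k\|M\|^k\le1/(\alpha\lambda)$, proves (3). ∎

Take $\alpha(\|b\|+R)\le1/2$. A *reference run* is one started in $\alpha(b+R\mathbb B)$. By Lemma 1, the true run and a reference run with the same permutations are within $\frac34\varepsilon_K$ after $K$ epochs.

### A.2 Approximate reachability

Consider the Minkowski sums $\mathcal Z_N=\alpha\sum_{k<N}M^k\mathcal Q$. They increase with $N$, because $0\in\mathcal Q$. Diagonalizing $H$ shows that, for $k\alpha\le t<(k+1)\alpha$,
$$\|e^{-tH}-M^k\|\le C\alpha(1+t)e^{-\lambda t}.$$
Comparing support functions, the Hausdorff distances satisfy
$$d_{\mathrm H}(\mathcal Z_\infty,\mathcal Z)=O(\alpha),\qquad d_{\mathrm H}(\mathcal Z_N,\mathcal Z_\infty)\le(Q/\lambda)e^{-\alpha\lambda N}.\tag{5}$$

**Lemma 2** (Shapley–Folkman rounding). *Every $z\in\mathcal Z_N$ is within $2dQ\alpha$ of $\alpha\sum_{k<N}M^kq_{\sigma^{N-k}}$ for some permutations.*

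*Proof.* Write $z=\alpha\sum_{k,\sigma}w_{k,\sigma}M^kq_\sigma$, with $w\ge0$ and $\sum_\sigma w_{k,\sigma}=1$ for each $k$. This system has $N+d$ equations, so a basic feasible solution has at most $N+d$ nonzero entries. At most $d$ values of $k$ then use more than one permutation. Choosing one permutation for such a $k$ changes the sum by at most $2Q\alpha$. ∎

Use the reference run with $u=0$. Equations (3) and (5) give part (a). Together with Lemma 2 they give part (b), since $\alpha(Q/\lambda)e^{-\alpha\lambda K}\le\varepsilon_K/4$.

Under RR the vectors $q_{\sigma^k}$ are independent and have mean zero. So the rescaled reference iterate satisfies
$$(\mathbb E\|u_K\|^2)^{1/2}\le Q\sqrt{\alpha/\lambda}+O(\alpha),\tag{6}$$
which proves part (d).

### A.3 Exact reachability

Let $z=p-b$, and suppose $z+r\mathbb B\subseteq\mathcal Z$, where $r=C_1\sqrt\alpha$ and $C_1$ is chosen below. Set
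$$\gamma=1-\frac{\alpha}{\lceil\alpha^{-1/2}\rceil},\qquad J=\lceil\alpha^{-2}\rceil,\qquad \mathcal Y=\alpha\sum_{k<J}\gamma^kM^k\mathcal Q.$$
Since $1-\gamma^k\le k\alpha^{3/2}$,
$$d_{\mathrm H}(\mathcal Y,\mathcal Z_J)\le Q\alpha^{5/2}\sum_kke^{-\alpha\lambda k}\le Q\sqrt\alpha/\lambda^2.$$
By (5), $d_{\mathrm H}(\mathcal Y,\mathcal Z)=O(\sqrt\alpha)$. For large $C_1$, comparing support functions gives $z+\frac r2\mathbb B\subseteq\mathcal Y$. As $\mathcal Y$ is convex and symmetric, it also contains $\frac r2\mathbb B$.

Let $N=\lfloor1/(2\alpha nL)\rfloor$. Then $\|M^{-N}\|\le2$ and $1-\gamma^N\ge\sqrt\alpha/(16nL)$. We claim that every $y\in\mathcal Y$ is reached exactly, in $N$ rescaled epochs, from some point of $\mathcal Y$.

Splitting the sum that represents $y$ gives
$$y=y_1+M^N\gamma^Ny_2,\qquad y_1\in\mathcal Z_N,\quad y_2\in\mathcal Y.$$
Round $y_1$ using Lemma 2. By (3), the resulting $N$-epoch map is
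$$\Phi(u)=M^Nu+y_1+e(u),$$
where $e$ is continuous and $\|e\|\le C_2\alpha$ on $R\mathbb B$. The constant $C_2$ does not depend on $C_1$.

The ball of radius $2C_2\alpha\le1$ about $\gamma^Ny_2$ lies in $R\mathbb B$, and the map $u\mapsto\gamma^Ny_2-M^{-N}e(u)$ sends it into itself. By Brouwer's theorem this map has a fixed point $u$, and then $\Phi(u)=y$. If $C_1\ge64nLC_2$,
$$u\in\gamma^N\mathcal Y+(1-\gamma^N)\tfrac r2\mathbb B\subseteq\mathcal Y.$$
This proves the claim.

Applying the claim repeatedly, starting from $y=z$, gives arbitrarily long reference runs that end exactly at $\alpha p$. Keep the last $K$ epochs of such a run and couple the true run to them. This proves part (c). ∎

The proofs of (a)–(c) also apply to any family of permutations closed under reversal, with $\mathcal Q$ defined from that family.

### A.4 Repeated examples

**Lemma 3.** *Replacing every component by $m$ copies changes $(H,b,\mathcal Q,\mathcal Z)$ to $(mH,b,m^2\mathcal Q,m\mathcal Z)$.*

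*Proof.* Two copies of one component contribute zero to $q$. Given an order of all copies, choose one copy of each component independently and uniformly, and let $\sigma$ be the induced permutation. The vector of the full order is $m^2\,\mathbb Eq_\sigma$. Conversely, repeating each index of $\sigma$ consecutively gives $m^2q_\sigma$. The other identities follow from the definitions. ∎

## B Proof of Theorem 2

We may assume $\epsilon$ is rational. Put $\delta=\epsilon/(200m)$, and let $W$ be an $N\times N$ instance from Fact 1.

### B.1 The dataset

Use an orthonormal basis $e_0,e_1,\dots,e_N,e_y$, and let $\eta=\delta/(4N+3)$. An example $(a,r)$ has loss $\frac12(\langle a,x\rangle+r)^2$. The *core* consists of the following examples.

| Type | Feature $a$ | Offset $r$ |
|---|---|---|
| I | $\pm e_i$, for $i\in[N]$ | $1$ |
| II | $\pm\sum_iW_{ij}e_i+\eta e_y$, for $j\in[N]$ | $0$ |
| III | $\pm e_0+\eta e_y$ | $-1/2$ |
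| IV | $\eta e_y$ | $1$ |

The gradients $ra$ at the origin sum to zero, so $x^*=0$. The matrix $H$ is block diagonal, with blocks $2$, $2I+2WW^\top$ and $\lambda:=(2N+3)\eta^2\le1$. Thus $e_y$ is an eigenvector for the smallest eigenvalue $\lambda$. Also,
$$Hb=-\frac12\sum r\|a\|^2a=\frac\eta2e_y,\qquad\text{so}\qquad b=\beta e_y,\quad\beta=\frac{\eta}{2\lambda}\ge1.$$

All constants from Appendix A refer to the core, and are polynomial in $N$.

Add one more coordinate $e_s$ and one example $(\Lambda e_s,0)$, and initialize at $e_y+e_s$. This coordinate is decoupled from the core and equals $(1-\alpha\Lambda^2)^K$ under every order. Choose an integer $\Lambda=\mathrm{poly}(N)$ large enough that every $\alpha\le2/\Lambda^2$ meets all smallness conditions below. The construction takes polynomial time.

**Lemma 4.** $\ \eta(4\operatorname{adv}(W)-\delta)\le h_{\mathcal Q}(e_y)\le\eta(24\operatorname{adv}(W)+\delta)$.

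*Proof.* For examples $k$ and $l$,
$$\langle e_y,A_lg_k\rangle=r_k\langle a_k,a_l\rangle\langle a_l,e_y\rangle.$$
So the entry of $W^{e_y}$ between the type I example $(i,\pm)$ and the type II example $(j,\pm')$ is $\pm\pm'\eta W_{ij}$. The only other nonzero entries join types II–III, II–IV and III–IV. Their absolute values, summed over unordered pairs, total $(4N+3)\eta^3\le\delta\eta$.

For $s,t\in\mathbb R^N$, define
$$\Gamma(s,t)=\frac12\sum_{i,j}W_{ij}\operatorname{sgn}(t_j-s_i).$$
Let $s^\pm$ and $t^\pm$ record the positions of the type I and type II examples. By (2), $h_{\mathcal Q}(e_y)/\eta$ is within $\delta$ of the maximum of
$$\Gamma(s^+,t^+)-\Gamma(s^+,t^-)-\Gamma(s^-,t^+)+\Gamma(s^-,t^-).\tag{7}$$
Ties may be allowed, since their value is the average over two opposite ways of breaking them. For the same reason, $\max_s|\Gamma(s,s)|=2\operatorname{adv}(W)$.

For the lower bound, let $\pi\in[N]^N$ list the positions in an optimal order for $W$. Take $s^+=t^+=\pi$ and $s^-=t^-=\pi+N\mathbf 1$. The mixed terms vanish because $\sum_{i,j}W_{ij}=0$, so (7) equals $4\operatorname{adv}(W)$.

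For the upper bound, skew symmetry gives $\Gamma(s,t)=\Gamma(t,s)$. Choose each $v_i$ independently and uniformly from $\{s_i,t_i\}$. Since $W_{ii}=0$,
$$4\,\mathbb E\Gamma(v,v)=\Gamma(s,s)+\Gamma(t,t)+2\Gamma(s,t).$$
Hence $|\Gamma(s,t)|\le6\operatorname{adv}(W)$, and (7) is at most $24\operatorname{adv}(W)$. ∎

### B.2 Large advantage

If $\operatorname{adv}(W)\ge\frac14-\delta$, then $h_{\mathcal Q}(e_y)\ge\frac34\eta$. Negating every core coordinate except $e_y$ permutes the examples, and so preserves $\mathcal Q$. By convexity and central symmetry, $-\frac34\eta e_y\in\mathcal Q$. Then (1) gives $-\frac32b\in\mathcal Z$.

By (1), $\mathcal Z$ also contains $\pm\frac12g_k$ for every example $k$. It therefore contains $\pm\frac12e_i$ for $i\in[N]$, as well as $\pm\frac14e_0$ and $\pm\frac\eta2e_y$. So it contains the centered ball of radius $\eta/(2\sqrt{N+2})$.

Combining $-\frac32b$ and this ball with weights $\frac23$ and $\frac13$ gives
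$$\frac{\eta}{6\sqrt{N+2}}\,\mathbb B\subseteq\mathcal R.$$
Take $\alpha=1/\Lambda^2$. The extra coordinate vanishes after one epoch, and Theorem 1(c) gives $\mathrm{OPT}_K\le4e^{-\alpha\lambda K}$. This is (i).

### B.3 Small advantage

First let $\alpha\le2/\Lambda^2$, and consider the core for an arbitrary $W$. Put
$$\zeta=(1-\alpha\lambda)^K,\qquad\phi=\zeta(1-\alpha\beta)+\alpha\beta.$$
For small $\alpha$ we have $\alpha\beta\le\frac12$. Since $\zeta\ge(1-\alpha K)_+$,
$$1\ge\phi\ge\frac{\zeta+\alpha}2\ge\frac1{2K}.$$

The dynamics are affine. Hence $x_K=\Pi(e_y-\alpha b)+\alpha(b+u_K)$, where $\Pi$ is the linear part of the run and $u_K$ is the rescaled reference iterate started at $0$.

By (4), each window of an $m$-fold order has linear part $M^m+O(\alpha^2)$. For small $\alpha$ its norm is at most $(1-\alpha\lambda)^{3m/4}$. Telescoping, and using $K\alpha\zeta^{1/4}\le4/\lambda$, we get
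$$\|\Pi-M^K\|=O(K\alpha^2\zeta^{3/4})=O(\alpha\sqrt\zeta)=O(\sqrt\alpha\,\phi).$$
Therefore, uniformly in $K$ and in the order,
$$x_K=\phi e_y+\alpha u_K+O(\sqrt\alpha\,\phi).\tag{8}$$
By (6) and the choice of $\Lambda$, RR satisfies $\mathbb E\|x_K\|^2\le(1+\delta)^2\phi^2$ on the core.

Now suppose $\operatorname{adv}(W)\le\delta$, so that $h_{\mathcal Q}(e_y)\le25\delta\eta$. Applying (3) to the repeated problem of Lemma 3, every $m$-fold order satisfies
$$\langle e_y,u_K\rangle\ge-\frac{m\,h_{\mathcal Q}(e_y)}{\lambda}-O(\alpha)\ge-50m\delta\beta-O(\alpha).$$
Since $\alpha\beta\le\phi$, equation (8) gives $\|x_K\|\ge(1-51m\delta)\phi$.

To include the extra coordinate, define
$$V_K=\min_{0\le\alpha\le2/\Lambda^2}\big[\phi^2+(1-\alpha\Lambda^2)^{2K}\big]\in\Big[\frac1{4K^2},\,1\Big].$$
Any $\alpha>2/\Lambda^2$ leaves squared error at least 1 in that coordinate. We conclude that
$$\mathrm{RR}_K\le(1+\delta)^2V_K\ \ \text{for every }W,\qquad \mathrm{OPT}^{(m)}_K\ge(1-51m\delta)^2V_K\ \ \text{if }\operatorname{adv}(W)\le\delta.$$
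Our choice of $\delta$ now gives (ii).

Finally, an algorithm as in the last sentence of the theorem would achieve at most $(1-0.98\epsilon)V_K$ in case (i). In case (ii), every output has error at least $(1-0.51\epsilon)V_K$. The error of an output can be computed exactly. A polynomial-size grid approximates $V_K$ to any fixed relative accuracy, because the minimized function is $\mathrm{poly}(N,K)$-Lipschitz. So the algorithm would decide the problem in Fact 1. ∎

## C Proofs of Theorems 3 and 4

Let $\mathcal C$ be a closed convex cone. Let $a_1,\dots,a_N$ satisfy
$$\sum_ia_i=0,\qquad\|a_i\|\le1,\qquad\Big\|\sum_{i\in S}a_i\Big\|\le\sqrt N\ \text{ for all }S.\tag{9}$$
An order of these vectors has partial sums $s_0=0,s_1,\dots,s_N$. Call the system *feasible* if some order has all $s_t\in\mathcal C$. Call it *$\delta$-far* if every order has
$$\frac1N\sum_{t<N}\operatorname{dist}(s_t,\mathcal C)\ge\delta\sqrt N.$$

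**Lemma 5.** *Fix $\delta\in(0,1]$ and let $N\ge20$. The normalized problem (11) below, with $n=2N$, satisfies Theorem 3(i) if the system is feasible, and Theorem 3(ii) if it is $\delta$-far. The constant $c$ depends only on $\delta$.*

### C.1 Proof of Lemma 5

For a closed convex set $\mathcal X\ni0$, let
$$\mathcal K_{\mathcal X}=\{(z,y):\operatorname{dist}(z,\mathcal X)\le y\},\qquad\psi_{\mathcal X}=\tfrac12\operatorname{dist}(\cdot,\mathcal K_{\mathcal X})^2.$$
The function $\psi_{\mathcal X}$ is convex and 1-smooth. For $y\ge0$, put $r=(\operatorname{dist}(z,\mathcal X)-y)_+$. Projection onto $\mathcal K_{\mathcal X}$ moves $z$ a distance $r/2$ toward $\mathcal X$ and raises $y$ by $r/2$. Hence
$$\psi_{\mathcal X}=r^2/4,\qquad\partial_y\psi_{\mathcal X}=-r/2,\qquad\|\nabla_z\psi_{\mathcal X}\|=r/2\le\|z\|/2.\tag{10}$$

Set
$$\eta=\frac\delta{200},\quad\beta_1=\frac\eta3,\quad\beta_0=\frac{\beta_1}{52},\quad\alpha_0=\frac{\beta_0}N,\quad\vartheta=\frac{\beta_0}{\sqrt N}.$$
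Let $\omega_j=(1-\alpha_0)^{N-j}$. Let $P$ be the projection in $\mathbb R^N$ orthogonal to $\mathbf 1$ and $\omega$, and put $a'_j=Pe_j$. These vectors satisfy (9).

Consecutive entries of $\omega$ differ by between $(1-\beta_0)\alpha_0$ and $\alpha_0$. After centering, its entries are thus at most $\alpha_0N/2$ in absolute value, and its squared norm is at least $(1-\beta_0)^2\alpha_0^2N(N^2-1)/12$. After normalizing, its squared entries are at most $4/N$. Consequently,
$$\Big\|\sum_{j\in S}a'_j\Big\|^2\ge|S|-\frac{5|S|^2}N\ge\frac{|S|}2\qquad\text{when }|S|\le N/10.$$

For $x=(z,y,w,v)$, with $y$ and $v$ scalar, define $N$ *core* components and $N$ *guard* components:
$$f_i=\psi_{\mathcal C}(z,y)-\langle a_i,z\rangle,\qquad f_{N+j}=\tfrac12\|x\|^2+\psi_{\vartheta\mathbb B}(w,v)-\langle a'_j,w\rangle.\tag{11}$$
Initialize with $y=1$ and all other coordinates zero. Since $F=\frac14\|x\|^2+\frac12\psi_{\mathcal C}+\frac12\psi_{\vartheta\mathbb B}$, the problem is normalized. By (10), steps of size at most $1/2$ keep $y$ and $v$ nonnegative.

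**Feasible systems.** Use step size $\alpha_0$. Visit the core in a feasible order, and then the guards in their natural order. Consider an epoch started at $0$.

During the core steps, $z=\alpha_0s_t\in\mathcal C$. The penalty is inactive, and $z$ returns to $0$. After $j$ guard steps,
$$w=\alpha_0P\sum_{i\le j}(1-\alpha_0)^{j-i}e_i.$$
This has norm at most $\vartheta$, so the second penalty is also inactive. The final value is $\alpha_0P\omega=0$. Thus $0$ is a fixed point of the epoch.

Core steps are nonexpansive, and each guard step contracts distances by $1-\alpha_0$. Hence $\|x_K\|\le e^{-\beta_0K}$.

**Far systems.** We track $E=y+\eta\|x\|$ at epoch boundaries. Consider an epoch from $x$ to $x^+$, with step size $\alpha\le1/2$ and any order. Put $\beta=\alpha N$.

*Case 1: $\beta\le\beta_1$.* Let $\xi=\alpha\sqrt N$, and let $X$ be the largest norm of an iterate in the epoch. Replacing each gradient by its value at $0$ changes any partial sum of steps by at most $4\beta X$. By (9), $X\le\|x\|+2\xi+4\beta X$. Therefore
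$$X\le2\|x\|+4\xi,\qquad\|x^+\|\ge\|x\|-4\beta X.$$
Since $\mathcal C$ is a cone, just before core step $t+1$ the quantity in (10) satisfies
$$r\ge\alpha\operatorname{dist}(s_t,\mathcal C)-2\|x\|-8\beta X.$$
The core steps thus raise $y$ by at least $\frac\beta2(\delta\xi-2\|x\|-8\beta X)$. The guard steps lower it by at most $\beta(\|x\|+4\beta X)$. Using $\beta\le\eta$,
$$E^+\ge E+\beta\Big(\frac{\delta\xi}2-2\|x\|-12\eta X\Big)\ge E+\beta\Big(\frac{\delta\xi}4-3\|x\|\Big).$$
Put $\tau=\beta/\beta_1\in[0,1]$. As $\|x\|\le E/\eta$, we obtain
$$E^+\ge(1-\tau)E+\frac{\delta\beta_1^2}{4\sqrt N}\tau^2.\tag{12}$$

*Case 2: $\beta>\beta_1$.* Only guard steps change $(w,v)$. Let $\ell=\lceil\beta_1/(20\alpha)\rceil$, so that $\ell\le N/10$ and $\beta_1/20\le\alpha\ell\le2/3$. Let $(w_t,v_t)$, for $0\le t<2\ell$, be the values just before the last $2\ell$ guard steps. Put $U=\sum_t\|w_t\|$.

By (10), a guard step adds $\alpha a'_j$ to $w$, plus a vector of norm at most $\frac32\alpha\|w_t\|$. For each $t<\ell$, it follows that
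$$\alpha\sqrt{\ell/2}\le\|w_t\|+\|w_{t+\ell}\|+\tfrac32\alpha U.$$
Summing over $t$ gives $\ell\alpha\sqrt{\ell/2}\le2U$. Since $\alpha^2\ell\ge\beta_1^2/(20N)$,
$$U\ge\frac{\ell\beta_1}{13\sqrt N}=4\ell\vartheta.$$
Also by (10),
$$v_{t+1}\ge(1-\tfrac32\alpha)v_t+\tfrac\alpha2(\|w_t\|-\vartheta)_+.$$
For $\alpha\le\frac12$ we have $(1-\frac32\alpha)^{2\ell}\ge e^{-6\alpha\ell}\ge e^{-4}$. Therefore
$$E^+\ge\eta v^+\ge\eta e^{-4}\frac\alpha2(U-2\ell\vartheta)\ge\frac{\eta e^{-4}\beta_0\beta_1}{20\sqrt N}.\tag{13}$$

*Combining the cases.* Let $c_1=\min\{\delta\beta_1^2/4,\ \eta e^{-4}\beta_0\beta_1/20\}$, and let $\hat E_k=\sqrt N E_k/c_1$ after $k$ epochs. We show that $\hat E_k\ge1/(k+1)$. This holds initially, and by (13) it holds after any epoch in Case 2. In Case 1, (12) and induction give
$$\hat E_k\ge\frac{1-\tau}k+\tau^2\ge\frac1k-\frac1{4k^2}\ge\frac1{k+1}.$$
Since $E\le2\|x\|$, we conclude that $\|x_K\|\ge c_1/(2\sqrt N(K+1))$. ∎

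### C.2 Proof of Theorem 3

Take an instance from Fact 3. By adding isolated vertices and decreasing $\gamma$ by a constant factor, we may assume that $\nu$ is a large perfect square. Put $p=k/\nu$.

There are $N=4\nu$ items: the vertices, and three groups of $\nu$ *clock* items. For a set of items, let $\chi_i$ indicate whether it contains vertex $i$, and let $\bar\chi$ be the mean of the $\chi_i$. Let $\tau_1,\tau_2,\tau_3$ be the fractions of the clock groups that it contains. Map the set to the vector with coordinates
$$\tau_2+\tau_3-\chi_i-\chi_j\quad\text{for each edge }ij,\qquad\bar\chi-p\tau_1-(1-p)\tau_2\quad\text{repeated }\nu\text{ times}.$$
This map is linear in the indicator of the set and vanishes on the full set. Single items have squared norm at most $\Delta+1$, and all sets have squared norm at most $(2\Delta+1)\nu$. Dividing the images of the items by $\Delta+1$ thus gives vectors satisfying (9). Let $\mathcal C$ be the nonpositive orthant.

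Suppose there is a cover of size at most $k$. Visit clock group 1, the cover, clock group 2, the remaining vertices, and finally clock group 3. Every coordinate stays nonpositive, so the system is feasible.

Suppose instead that every cover has size at least $k+\gamma\nu$. In any order, at least $\gamma\nu/16$ proper prefixes have $\tau_2\in[\gamma/8,\gamma/4]$. For each such prefix, one of the following holds before the rescaling.

- If $\bar\chi\ge p+\gamma/2$, the $\nu$ repeated coordinates are at least $\gamma/4$.
- Otherwise, at least $\gamma\nu/2$ edges are uncovered, since adding one endpoint of each would give a cover. Their coordinates are at least $\gamma/8$.

In both cases the distance to $\mathcal C$ is $\Omega(\sqrt\nu)$. So the system is $\delta$-far for an absolute rational $\delta>0$, and Lemma 5 gives the stated gap.

The problem (11) has a rational description of polynomial size. Its steps are nonexpansive and are given explicitly by (10), so a proposed run can be simulated to inverse-polynomial accuracy in polynomial time. An algorithm attaining $c/(2nK^2)$ in case (i) would therefore decide the problem in Fact 3. ∎

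### C.3 Proof of Theorem 4

Let $\nu=n/6$ and $N=3\nu$. In $\mathbb R^\nu\times\mathbb R$, take the $\nu$ vectors $(e_i-\mathbf 1/\nu,0)$, together with $\nu$ copies each of $(0,1/\sqrt\nu)$ and $(0,-1/\sqrt\nu)$. They satisfy (9). Define
$$\mathcal C_0=\{(\xi,s):\|\xi\|\le s/4\}.$$
A prefix containing $t\in[\nu/4,3\nu/4]$ vectors of the first kind has
$$\|\xi\|=\sqrt{t(\nu-t)/\nu}\ge\sqrt{3\nu}/4,\qquad s\le\sqrt\nu.$$
Every order has at least $\nu/2-1$ such prefixes. So the system with $\mathcal C_0$ is $\delta$-far for an absolute $\delta>0$.

Draw a uniform permutation $\pi$ of $[\nu]$, and put $\xi^\pi_t=\sum_{j\le t}(e_{\pi_j}-\mathbf 1/\nu)$. Let $\mathcal C_\pi$ be the closed convex cone generated by $\mathcal C_0$ and the points $(\xi^\pi_t,\sqrt\nu)$. This system is feasible: visit the positive copies, then follow $\pi$, then visit the negative copies. Our distribution is problem (11) with cone $\mathcal C_\pi$.

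We show that a fixed query is unlikely to distinguish $\mathcal C_\pi$ from $\mathcal C_0$. For a cone $\mathcal C$, we have $\mathcal K_{\mathcal C}=(\mathcal C\times\{0\})+\{(z,y):\|z\|\le y\}$. Its polar is therefore
$$\mathcal K_{\mathcal C}^\circ=\{(p,\tau):p\in\mathcal C^\circ,\ \tau\le-\|p\|\}.$$
By Moreau's decomposition, the gradient $(p,\tau)$ of $\psi_{\mathcal C_0}$ at the query lies in $\mathcal K^\circ_{\mathcal C_0}$. If also $p\in\mathcal C_\pi^\circ$, the same orthogonal decomposition is valid for $\mathcal K_{\mathcal C_\pi}$. The two oracles then return the same value and gradient.

Write $p=(p',p'')$. Membership in $\mathcal C_0^\circ$ means $p''\le-\|p'\|/4$. So the answers can differ only if, for some $t$,
$$\langle p',\xi^\pi_t\rangle>\|p'\|\sqrt\nu/4.$$
Here $\xi_t^\pi=\mathbf 1_S-(t/\nu)\mathbf 1$ for a uniform $t$-element set $S$. If $S$ instead contained each element independently with probability $t/\nu$, Hoeffding's inequality would bound the probability of this event by $e^{-\nu/8}$. In that model, $|S|=t$ has probability at least $1/(\nu+1)$. Conditioning and a union bound over $t$ show that the answers differ with probability at most $(\nu+1)^2e^{-\nu/8}$.

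Fix the method's random bits and run it on the problem with cone $\mathcal C_0$. Counting the SGD steps as queries, it makes at most $(n+1)e^{cn}$ queries, all independent of $\pi$. For $c\le1/200$ and large $n$, all answers agree with those for $\mathcal C_\pi$ with probability at least $1-e^{-cn}$. On this event the two runs coincide, and Lemma 5 gives the lower bound. ∎

## D Proof of Theorem 5

By (2) and Fact 2, for a suitable $c_*$ we can find, for any rational $\theta$, a permutation with
$$m\langle\theta,q_\sigma\rangle\ge h_{\mathcal Q}(\theta).$$
We repeat each call and keep the best answer, so that all calls succeed with high probability.

**Finding a small family.** Put $\bar M=I-\alpha mH$ and $J=\lceil\alpha^{-2}\rceil$. By (5), applied with step size $m\alpha$, the set
$$\mathcal Z'=\alpha m\sum_{k<J}\bar M^k\mathcal Q$$
is within $O(\alpha)$ of $\mathcal Z$. Given $\theta$, call the procedure above on $\bar M^k\theta$ for each $k<J$, obtaining permutations $\pi_k$. The point
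$$w(\theta)=\alpha m^2\sum_{k<J}\bar M^kq_{\pi_k}$$
has norm $O(1)$ and satisfies $\langle\theta,w(\theta)\rangle\ge h_{\mathcal Z'}(\theta)$.

For a target $a$, run the Frank–Wolfe iteration
$$z_0=0,\qquad z_{j+1}=z_j+\tfrac2{j+2}\big(w(a-z_j)-z_j\big).$$
Let $a^*$ be the point of $\mathcal Z'$ closest to $a$, and put $\Delta_j=\|z_j-a\|^2-\|a^*-a\|^2$. Then
$$2\langle z_j-a,\,w(a-z_j)-z_j\rangle\le2\langle z_j-a,\,a^*-z_j\rangle\le-\Delta_j.$$
Hence $\Delta_{j+1}\le(1-\frac2{j+2})\Delta_j+C(\frac2{j+2})^2$, and induction gives $\Delta_j\le4C/(j+2)$ for $j\ge1$. After $J$ iterations,
$$\|z_J-a\|\le\operatorname{dist}(a,\mathcal Z)+O(\alpha).$$

Run this iteration for the targets $-b$ and $-b\pm re_l$, $l\in[d]$. Here $r$ is a rational number between one half and all of the radius $C\sqrt\alpha$ in the theorem. Collect every permutation found and its reverse, and repeat each index $m$ times in a row. This gives a polynomial-size family $\mathcal S$ of permutations of the repeated problem.

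Let $\mathcal R_{\mathcal S}$ be the body of the repeated problem restricted to $\mathcal S$. By Lemma 3 and (5), each point $b+z_J$ is within $O(\alpha)$ of $\mathcal R_{\mathcal S}$. Thus
$$\operatorname{dist}(0,\mathcal R_{\mathcal S})\le\rho+O(\alpha).$$
If $r\mathbb B\subseteq\mathcal R$, then $\mathcal R_{\mathcal S}$ also comes within $O(\alpha)$ of every $\pm re_l$. Its support function is then at least $r/\sqrt d-O(\alpha)$ on unit vectors, so it contains the centered ball of that radius.

Apply Theorem 1(b) and (c) to $\mathcal S$, for $K/m$ windows of $mn$ steps each. The term $\varepsilon_K$ is unchanged. Taking the constant in the radius large enough gives both claimed bounds.

**Running time.** Since $\mathcal S$ has polynomial size, the rounding in Lemma 2 is a polynomial-size linear program. So is the decomposition of a point of $\mathcal Y$ in Appendix A.3. For quadratics the epoch maps are rational, affine and invertible, so Brouwer's theorem is replaced by solving a linear system. Each point in the backward construction is an exact preimage of $x^*$ under polynomially many gradient steps, and so has polynomial bit length.

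The algorithm attempts the backward construction, checking that each point lies in $\mathcal Y$. If all checks pass, the error is at most $\varepsilon_K$. Otherwise it takes the point $z_J$ found for the target $-b$, truncates or zero-pads its representation to $K/m$ terms, and rounds it by Lemma 2. This gives the first bound. ∎
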